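# Simultaneous false discovery bounds and exceedance control for adaptively filtered replicability analysis under independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive filtering (AdaFilter) tests many partial conjunction hypotheses while correcting only for the features that pass a data-dependent filter. Its existing guarantees concern one rejection set, with an error tolerance fixed in advance. We prove a guarantee for the whole rejection path. Suppose that the null $p$-values are valid and independent given the non-null ones. Then, for all thresholds $t<1$ at once, the number of false discoveries is at most $N(-M_0(t)\log(1-t))$, where $N$ is a single unit-rate Poisson process and $M_0(t)$ counts the true nulls that pass the filter. This gives a filtered Simes inequality, a confidence band for the post-filter null proportion, and finite-sample false discovery bounds that hold for all sets of features simultaneously. In a sparse Gaussian model with signals in $u$ studies, these bounds reach the optimal signal-strength boundary for certifying $u$-fold replication, whereas bounds that are monotone in the $p$-values need $u$ times the squared signal strength. Under the same independence assumption, we also give a step-down procedure that uses a post-filter null proportion estimate and controls false discovery exceedance directly in finite samples. This answers the exceedance part of a question of Tran (2025).

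## 1. Introduction

A replicability analysis asks which of $m$ features carry a signal in at least $u$ of $n$ studies. The usual formulation assigns a partial conjunction (PC) null hypothesis to each feature (Benjamini and Heller, 2008). Standard multiplicity corrections treat every feature as if it already had a signal in $u-1$ studies, which is wasteful when signals are sparse. The AdaFilter procedures of Wang et al. (2022) count only the $M(t)$ features that are significant in at least $u-1$ studies at the rejection threshold $t$.

Wang et al. (2022) proved that AdaFilter-Bon controls the family-wise error rate (FWER) under independence, and Tran (2026) sharpened it with Šidák corrections. Tran (2025) extended it to the $k$-FWER and introduced AdaFilter-AdaBon, which estimates the proportion of true nulls left after filtering. The guarantee for AdaFilter-AdaBon is asymptotic, with $k$ proportional to $m$. Both $k$-FWER results use Markov's inequality, so they allow only $k\alpha$ expected false discoveries in order to certify fewer than $k$. Tran (2025) obtains false discovery exceedance (FDX) control by augmenting a $k$-FWER rejection set, and asks for a direct method.

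These results leave a practical question open. An analyst usually wants to look at the data, choose a threshold or a gene set, and then say how many of the chosen features replicate. This requires control of the false discoveries at all thresholds jointly, although the same null $p$-values determine both the filter and the rejections.

We obtain that control, for all $m$, $n$ and $u$, when the null $p$-values are valid and independent given the non-null ones. Our results are as follows.

1. The false discoveries along the AdaFilter path are dominated by one Poisson process (Theorem 2.1). Every upper boundary for a Poisson process therefore yields simultaneous false discovery bounds at the same confidence level. On the Šidák scale the converse also holds (Theorem 3.1).
2. The tolerance $k$ of AdaFilter-Bon may be chosen after seeing the data. At $\alpha=0.05$, the error probability is then at most $0.0513$ (Corollary 3.2). One can also name the studies in which the features replicate (Corollary 3.3).
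3. A step-down procedure based on the $\theta=1$ endpoint of Tran's null proportion estimator controls the FDX in finite samples (Theorem 4.2).
4. In a sparse Gaussian model, our simultaneous bounds attain the optimal signal-strength boundary, and no monotone bound does (Theorem 5.3).

We know of no earlier simultaneous bounds, or direct FDX procedure, for AdaFilter. For ordinary $p$-values, simultaneous bounds were developed by Genovese and Wasserman (2006), Goeman and Solari (2011), Blanchard et al. (2020) and Katsevich and Ramdas (2020). Our step-down procedure builds on Lehmann and Romano (2005) and Guo and Romano (2007). Null proportion estimates after other forms of selection appear in Bogomolov and Heller (2018) and Tran and Leung (2025). The proof of Theorem 2.1 uses the fact that the unexplored part of a Poisson process remains Poisson, as in the theory of stopping sets (Zuyev, 1999). The new ingredient is an order of exploration adapted to the filter.

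Section 2 formulates the problem and states the domination theorem. Sections 3 and 4 present the two methods, Section 5 studies their power, and Section 6 discusses limitations. Proofs are in the appendices.

## 2. Problem formulation

### 2.1. Problem statement

For feature $i\in\{1,\dots,m\}$ and study $j\in\{1,\dots,n\}$, we observe a $p$-value $P_{ij}$ for a null hypothesis $H_{ij}$. We call $P_{ij}$ *null* if $H_{ij}$ is true, and *valid* if $\Pr(P_{ij}\le x)\le x$ for all $x\in[0,1]$.

Fix $u\in\{2,\dots,n\}$ and put $r=n-u+1$. The PC null $H_i^{u/n}$ states that at least $r$ of $H_{i1},\dots,H_{in}$ are true. Let $\mathcal H_0$ be the set of features whose PC null is true. The other features are *$u/n$ replicated*.

**Assumption 1.** Conditionally on the non-null $p$-values, the null $p$-values are mutually independent and valid.

This includes the case in which all $p$-values are independent, and it leaves the joint law of the non-null ones unrestricted.

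For a rejection set $\mathcal R$ and a tolerance $\gamma\in(0,1)$, define
$$
\mathrm{FDP}(\mathcal R)=\frac{|\mathcal R\cap\mathcal H_0|}{1\vee|\mathcal R|},\qquad \mathrm{FDX}(\mathcal R)=\Pr(\mathrm{FDP}(\mathcal R)\ge\gamma).
$$
A data-dependent set function $\bar V$ is a *simultaneous bound at level* $\alpha\in(0,1)$ if
$$
\Pr\big(|A\cap\mathcal H_0|\le\bar V(A)\text{ for all }A\subseteq\{1,\dots,m\}\big)\ge1-\alpha. \tag{2.1}
$$
Given (2.1), any rule that reports either the empty set or a set with $\bar V(A)<\gamma|A|$ has FDX at most $\alpha$.

### 2.2. Adaptive filtering procedures for replicability analysis

Let $g$ be either the Bonferroni scale $g(x)=rx$ of Wang et al. (2022) or the Šidák scale $g(x)=1-(1-x)^r$ of Tran (2026). Our results hold for both unless one is specified. In either case, $x_t=g^{-1}(t)$ satisfies
$$
(1-x_t)^r\ge1-t\quad\text{and}\quad t/r\le x_t\le t\qquad\text{for }t\in[0,1]. \tag{2.2}
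$$

With $P_{i(1)}\le\dots\le P_{i(n)}$, the filtering and PC $p$-values are
$$
F_i=g(P_{i(u-1)}),\qquad S_i=g(P_{i(u)}).
$$
Let $J_i(t)=\{j:g(P_{ij})<t\}$ be the set of studies that are significant at $t$. Then $F_i<t$ means $|J_i(t)|\ge u-1$, and $S_i<t$ means $|J_i(t)|\ge u$. Write $\mathcal R(t)=\{i:S_i<t\}$ and
$$
\begin{aligned}
R(t)&=|\mathcal R(t)|, & M(t)&=|\{i:F_i<t\}|, & W(t)&=M(t)-R(t),\\
V(t)&=|\mathcal R(t)\cap\mathcal H_0|, & M_0(t)&=|\{i\in\mathcal H_0:F_i<t\}|.
\end{aligned}
$$
All of these counts are left-continuous in $t$.

On the Bonferroni scale, AdaFilter-Bon with tolerance $k$ rejects $\mathcal R(\hat t_k)$, where
$$
\hat t_k=\sup\{t\in[0,k\alpha]:tM(t)\le k\alpha\}. \tag{2.3}
$$
Tran (2025) estimates the post-filter null proportion $\pi_0(t)=M_0(t)/M(t)$ by
$$
\hat\pi_0(t;\theta)=\frac{M(t)-R(\theta t)}{(1-\theta t)M(t)},\qquad\theta\in(0,1). \tag{2.4}
$$
AdaFilter-AdaBon rejects $\mathcal R(\hat t_{k,\theta})$, where
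$$
\hat t_{k,\theta}=\sup\Big\{t\in[0,1]:t\,\frac{M(t)-R(\theta t)}{1-\theta t}\le k\alpha\Big\}. \tag{2.5}
$$

### 2.3. Preview of contribution

Put $h(t)=-\log(1-t)$. We work with an error that is slightly broader than a false discovery:
$$
L_i(t)=I\{S_i<t,\text{ and }H_{ij}\text{ is true for some }j\in J_i(t)\}.
$$
For $i\in\mathcal H_0$, any $u$ studies include a true null, so $L_i(t)=I\{S_i<t\}$.

**Theorem 2.1 (Poisson domination).** *Suppose Assumption 1 holds, and fix $\mathcal I\subseteq\{1,\dots,m\}$. On a possibly enlarged probability space, there is a unit-rate Poisson process $N$ such that, almost surely,*
$$
\sum_{i\in\mathcal I}L_i(t)\le N\Big(h(t)\sum_{i\in\mathcal I}I\{F_i<t\}\Big)\quad\text{for all }t\in[0,1).
$$
*In particular, taking $\mathcal I=\mathcal H_0$ gives*
$$
V(t)\le N\big(h(t)M_0(t)\big)\quad\text{for all }t\in[0,1). \tag{2.6}
$$

The process $N$ need not be independent of the filter counts. This does no harm, because we only use statements that hold along its entire path.

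The main difficulty arises when $u<n$. With $u=2$, for example, a small null $p$-value can carry a feature through the filter. That feature is then certain to be rejected once the threshold passes its non-null $p$-value. So as $t$ increases, false discoveries do not arrive at a conditional rate bounded by the growth of $h(t)M_0(t)$. The proof in Appendix A instead lowers the threshold, and reveals only enough of each feature to certify that it still passes the filter.

## 3. AdaFilter-Env

### 3.1. AdaFilter-Env methodology

Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit-rate Poisson process.

**Definition 1 (Boundary).** A *boundary* is a sequence $0\le c_1\le c_2\le\cdots$ tending to infinity. Its inverse is $b(y)=|\{k\ge1:c_k<y\}|$. It is an *$\alpha$-boundary* if
$$
\Pr(\Gamma_k\le c_k\text{ for some }k)\le\alpha.
$$

We use two examples. First, $N(y)/y$ is a reversed martingale with mean one, so the maximal inequality gives
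$$
\Pr(\Gamma_k\le ka\text{ for some }k)\le a\qquad\text{for }a>0. \tag{3.1}
$$
Hence $c_k=k\alpha$ is an $\alpha$-boundary, which we call the *Simes boundary* after Simes (1986). Second, the Chernoff bound $\Pr(\Gamma_j\le j-\sqrt{2jz})\le e^{-z}$ and a union bound show that
$$
c_k=\max_{j\le k}\Big(j-\sqrt{2j\log\{j(j+1)/\alpha\}}\Big)_+ \tag{3.2}
$$
is an $\alpha$-boundary. It satisfies $c_k/k\to1$ and suits large rejection sets.

The following procedure turns a boundary into a confidence envelope.

**Definition 2 (AdaFilter-Env).** Fix a boundary before seeing the data. For $t\in[0,1)$ and $A\subseteq\{1,\dots,m\}$, set
$$
\begin{aligned}
\bar v(t)&=\max\big\{v\in\{0,\dots,R(t)\}:v\le b\big(h(t)(W(t)+v)\big)\big\},\\
\bar M(t)&=\min_{t\le s<1}\{W(s)+\bar v(s)\},\\
\bar V(A)&=\min_{0\le t<1}\big\{|A\setminus\mathcal R(t)|+b\big(h(t)\bar M(t)\big)\big\}.
\end{aligned}
$$

The first two lines remove from $M(t)$ a certified number of replicated features, in the spirit of Goeman et al. (2019). The last line is the interpolation step of Blanchard et al. (2020). Restricting either minimum to a subset of thresholds, even a data-dependent one, only enlarges the bounds.

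### 3.2. Theoretical results for AdaFilter-Env

**Theorem 3.1 (Simultaneous control and its converse).**

*(i) Under Assumption 1, and for any $\alpha$-boundary, the following hold together with probability at least $1-\alpha$:*
$$
M_0(t)\le\bar M(t)\ \text{ for all }t\in[0,1),\qquad |A\cap\mathcal H_0|\le\bar V(A)\ \text{ for all }A.
$$

*(ii) Use the Šidák scale and fix any $n$ and $u$. If a boundary is not an $\alpha$-boundary, then $\bar V$ violates (2.1) for some $m$ and some independent $p$-values satisfying Assumption 1.*

Thus $\bar M(t)/M(t)$ is a finite-sample upper confidence band for $\pi_0(t)$. Part (ii) uses a configuration in which every feature passes the filter. In this sense, no configuration with an active filter requires a stricter boundary than the unfiltered problem does.

**Corollary 3.2 (Filtered Simes inequality).** *Under Assumption 1, the AdaFilter-Bon thresholds (2.3) satisfy*
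$$
\Pr\big(V(\hat t_k)\ge k\text{ for some }k\in\mathbb N\big)\le-\log(1-\alpha).
$$

For comparison, Theorem 2.1 of Tran (2025) gives a bound of at most $\alpha$ for one prespecified $k$.

If we use $M(t)$ in place of $\bar M(t)$, we can also identify the studies.

**Corollary 3.3 (Which studies replicate).** *Suppose Assumption 1 holds, and fix an $\alpha$-boundary. With probability at least $1-\alpha$, for every $t\in[0,1)$, all but at most $b(h(t)M(t))$ features $i\in\mathcal R(t)$ have a signal in every study of $J_i(t)$.*

On that event, the features concerned are $|J_i(t)|/n$ replicated. All replicability levels from $u$ to $n$ are therefore covered at once.

For thresholds bounded away from zero, the bounds remain asymptotically valid under weak dependence. The conditions below are implied by Assumption 1 of Tran (2025).

**Theorem 3.4 (Weak dependence).** *In place of Assumption 1, suppose that $V(t)/m\to\tilde V(t)$ and $M_0(t)/m\to\tilde M_0(t)$ almost surely for each $t\in(0,1]$. Suppose that the limits are nonrandom and continuous, with $0<\tilde V(t)\le t\tilde M_0(t)$. Fix $\delta\in(0,1)$ and an $\alpha$-boundary, and restrict all thresholds in Definition 2 to $[\delta,1)$. Then, almost surely, the inequalities in Theorem 3.1(i), with $t\ge\delta$, hold for all sufficiently large $m$.*

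The proofs for this section are in Appendix B.

## 4. AdaFilter-FDX

### 4.1. AdaFilter-FDX methodology

If $\gamma$ is fixed in advance and only one rejection set is wanted, we need not pay for simultaneity. Let
$$
B(d,t,k)=\Pr(\mathrm{Binomial}(d\vee0,t)\ge k).
$$

**Definition 3 (AdaFilter-FDX).** Fix $\alpha,\gamma\in(0,1)$. For $\ell\ge1$, put $k_\ell=\lceil\gamma\ell\rceil$ and
$$
\tau_\ell=\sup\big\{t\in[0,1]:B\big(M(t)-\ell+k_\ell,\ t,\ k_\ell\big)\le\alpha\big\}. \tag{4.1}
$$
Order the PC $p$-values as $S_{(1)}\le\dots\le S_{(m)}$. Let $\hat R$ be the largest $\ell\in\{0,\dots,m\}$ such that $S_{(j)}<\tau_j$ for all $j\le\ell$. Reject the PC nulls with the $\hat R$ smallest PC $p$-values.

These are the binomial critical values of Guo and Romano (2007), with $m$ replaced by $M(t)$. When $R(t)=\ell$, the number of trials in (4.1) equals
$$
(1-t)\,\hat\pi_0(t;1)\,M(t)+k_\ell .
$$
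The procedure therefore uses both the filter and the estimator (2.4) at its endpoint $\theta=1$. On the Šidák scale with $\gamma\le1/m$, it reduces to the FWER procedure AdaFilter-SeqSid of Tran (2026).

### 4.2. Finite-sample results for AdaFilter-FDX

Earlier analyses use the conditional validity property $\Pr(S_i<t\mid F_i<t)\le t$. A step-down procedure also depends on how early a feature entered the filter, so we need a stronger property.

**Lemma 4.1 (Interval conditional validity).** *Suppose that $H_i^{u/n}$ is true, that $P_{i1},\dots,P_{in}$ are independent, and that the null ones are valid. If $0\le s<t\le1$ and $D$ is $[s,t)$ or $(s,t)$, then*
$$
\Pr(S_i<t,\ F_i\in D)\le t\Pr(F_i\in D).
$$

**Theorem 4.2 (FDX control).** *Under Assumption 1, AdaFilter-FDX satisfies $\mathrm{FDX}\le\alpha$ for all $m$, $n$, $u$ and $\gamma$. On the Šidák scale, equality is attained by some configuration for each choice of these parameters.*

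The proofs are in Appendix C. Since $\mathbb E[\mathrm{FDP}]\le\gamma+\mathrm{FDX}$, the false discovery rate is at most $\alpha+\gamma$ in finite samples.

## 5. Power comparisons

The proofs for this section are in Appendix D.

### 5.1. Comparison with AdaFilter-AdaBon

AdaFilter-AdaBon claims fewer than $k$ false discoveries. For large $k$, AdaFilter-Env certifies a much smaller number for the same rejection set. The comparison is deterministic.

**Theorem 5.1 (Removing the Markov factor).** *Use the Bonferroni scale and the boundary (3.2). Fix $t_0>0$ with $h(t_0)<1$. Uniformly over $m$, $\theta$ and all data with $\hat t_{k,\theta}\le t_0$,*
$$
\bar V\big(\mathcal R(\hat t_{k,\theta})\big)\le\Big(\frac{h(t_0)}{t_0(1-h(t_0))}+o(1)\Big)\alpha k\qquad\text{as }k\to\infty.
$$

For $t_0=0.1$ the constant is below $1.18$. With $\alpha=0.05$, the certified number is then eventually below $0.06k$.

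### 5.2. Comparison with augmentation

The FDX procedure in Section 5 of Tran (2025) is an augmentation of the kind introduced by van der Laan et al. (2004). Its defining condition can be met only if $k\le\gamma R(\hat t_{k,\theta})$. By (2.5), it must therefore start from a threshold whose estimated FDP is at most $\alpha\gamma$. AdaFilter-FDX continues until the estimate reaches $\gamma$.

**Theorem 5.2 (Power of AdaFilter-FDX).** *Suppose that the pairs $(F_i,S_i)$ are independent draws from a fixed law. Let its marginal distribution functions $\tilde F$ and $\tilde S$ be continuous, with $\tilde S(s)>0$ for $s>0$. Define*
$$
q(s)=\frac{s\{\tilde F(s)-\tilde S(s)\}}{(1-s)\tilde S(s)},
$$
*and suppose that $q(s)\to0$ as $s\downarrow0$. Fix $t\in(0,1)$ with $\sup_{0<s\le t}q(s)<\gamma$. Then, for every fixed $\alpha$, AdaFilter-FDX rejects all of $\mathcal R(t)$ with probability tending to one as $m\to\infty$.*

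The estimate $sM(s)/R(s)$, used by the AdaFilter-BH procedure of Wang et al. (2022), converges to $s+(1-s)q(s)$. This exceeds $q(s)$ whenever $q(s)<1$.

### 5.3. Comparison with all simultaneous bounds

Call a simultaneous bound *monotone* if lowering any $p$-value never increases it. This covers closed testing with monotone local tests applied to Bonferroni, Simes or Fisher PC $p$-values. Wang et al. (2022) attribute the power of AdaFilter to its lack of monotonicity. We quantify that effect for simultaneous inference.

Fix $\beta\in(0,1)$ and $\rho>0$. Let $\xi_i\sim\mathrm{Bernoulli}(m^{-\beta})$ and $\epsilon_{ij}\sim\mathrm N(0,1)$ all be independent, and set
$$
X_{ij}=\xi_i\,I\{j\le u\}\sqrt{2\rho\log m}+\epsilon_{ij},\qquad P_{ij}=1-\Phi(X_{ij}). \tag{5.1}
$$
There are about $m^{1-\beta}$ replicated features. For fixed $\gamma\in(0,1)$, say that a bound *succeeds* if some set $A$ has $|A|\ge m^{1-\beta}/2$ and $\bar V(A)\le\gamma|A|$.

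**Theorem 5.3 (Optimal boundary).** *Consider bounds that satisfy (2.1) whenever all $p$-values are independent and the null ones are valid. In model (5.1), with $n$ and $u$ fixed and $m\to\infty$:*

*(i) If $\rho>\beta/u$, AdaFilter-Env with the Simes boundary succeeds with probability tending to one.*

*(ii) If $\rho<\beta/u$, every bound succeeds with probability at most $\alpha+o(1)$.*

*(iii) If $\rho<\beta$, every monotone bound succeeds with probability at most $\alpha+o(1)$.*

The boundary $\rho=\beta$ is the familiar one for a single study; see, for example, Arias-Castro and Chen (2017). Since $\rho$ is proportional to the sample size of each study, monotone bounds need at least $u$ times as many samples in this model, to first order.

## 6. Discussion

Under Assumption 1, AdaFilter supports exploratory analysis. The analyst may choose the threshold, the tolerance and the reported set after seeing the data, while the bound at each threshold counts only the features that pass the filter there.

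Three limitations remain. First, the finite-sample results require independence among null $p$-values within each study. Theorem 3.4 covers weak dependence only asymptotically, and only for AdaFilter-Env. Second, Tran (2025) also asks for direct false discovery rate control, for which we give only the bound $\alpha+\gamma$. Third, Theorem 2.1 supplies a valid test for every intersection of PC nulls, but we do not claim that Definition 2 equals the resulting closed testing procedure. Whether that procedure can be computed efficiently is open.

## References

Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. *Electron. J. Stat.* 11, 1983–2001.

Benjamini, Y. and Heller, R. (2008). Screening for partial conjunction hypotheses. *Biometrics* 64, 1215–1222.

Blanchard, G., Neuvial, P. and Roquain, E. (2020). Post hoc confidence bounds on false positives using reference families. *Ann. Statist.* 48, 1281–1303.

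Bogomolov, M. and Heller, R. (2018). Assessing replicability of findings across two studies of multiple features. *Biometrika* 105, 505–516.

Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. *Proc. R. Soc. Lond. A* 183, 405–435.

Genovese, C. R. and Wasserman, L. (2006). Exceedance control of the false discovery proportion. *J. Amer. Statist. Assoc.* 101, 1408–1417.

Goeman, J. J., Meijer, R. J., Krebs, T. J. P. and Solari, A. (2019). Simultaneous control of all false discovery proportions in large-scale multiple hypothesis testing. *Biometrika* 106, 841–856.

Goeman, J. J. and Solari, A. (2011). Multiple testing for exploratory research. *Statist. Sci.* 26, 584–597.

Guo, W. and Romano, J. P. (2007). A generalized Sidak–Holm procedure and control of generalized error rates under independence. *Stat. Appl. Genet. Mol. Biol.* 6, Article 3.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 13–20.

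Katsevich, E. and Ramdas, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Ann. Statist.* 48, 3465–3487.

Lehmann, E. L. and Romano, J. P. (2005). Generalizations of the familywise error rate. *Ann. Statist.* 33, 1138–1154.

Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance. *Biometrika* 73, 751–754.

Tran, N. (2025). An adaptive procedure for detecting replicated signals with $k$-family-wise error rate control. arXiv:2508.15363.

Tran, N. (2026). Uniformly improved adaptive filtering procedures for replicability testing with FWER control. arXiv:2610.29266.

Tran, N. and Leung, D. (2025). A covariate-adaptive test for replicability across multiple studies with false discovery rate control. arXiv:2505.15328.

van der Laan, M. J., Dudoit, S. and Pollard, K. S. (2004). Augmentation procedures for control of the generalized family-wise error rate and tail probabilities for the proportion of false positives. *Stat. Appl. Genet. Mol. Biol.* 3, Article 15.

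Wang, J., Gui, L., Su, W. J., Sabatti, C. and Owen, A. B. (2022). Detecting multiple replicating signals using adaptive filtering procedures. *Ann. Statist.* 50, 1890–1909.

Zuyev, S. (1999). Stopping sets: gamma-type results and hitting properties. *Adv. Appl. Probab.* 31, 355–366.

## Appendix A. Results and proofs relating to Section 2

### A.1. Technical lemma for proving Theorem 2.1

**Lemma A.1 (Adaptive concatenation).** *Take finitely many intervals, called cells, with fixed lengths summing to $\Lambda$. Let them carry independent unit-rate Poisson processes. Open the cells one at a time, choosing each next cell as a function of the contents already seen. Lay them in $[0,\Lambda]$ from right to left in the order of opening. The result is a unit-rate Poisson process on $[0,\Lambda]$.*

*Proof.* We use induction on the number of cells. The first cell is nonrandom; let its length be $\lambda$. Given its contents, the other cells are independent Poisson processes opened by a rule of the same kind. By induction, they form a unit-rate Poisson process on $[0,\Lambda-\lambda]$. This conditional law does not depend on the contents of the first cell, so the two pieces are independent. ∎

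### A.2. Proof of Theorem 2.1

Write $L(t)=\sum_{i\in\mathcal I}L_i(t)$ and $C(t)=h(t)\sum_{i\in\mathcal I}I\{F_i<t\}$.

*Step 1: conditioning.* For each $i\in\mathcal I$, choose a set $Q_i$ of studies with true nulls. Take all such studies if there are at most $r$, and any $r$ of them otherwise. Condition on all $p$-values other than $\{P_{ij}:i\in\mathcal I,\ j\in Q_i\}$. The remaining ones are independent and valid, and
$$
a_i(t)=|J_i(t)\setminus Q_i|
$$
is now nonrandom.

If $L_i(t)=1$, then $J_i(t)$ meets $Q_i$. Indeed, either $Q_i$ contains every true null, or its complement has only $u-1$ elements. Hence
$$
L_i(t)=1\ \Longrightarrow\ |J_i(t)|>\max\{u-1,\ a_i(t)\}. \tag{A.1}
$$

*Step 2: representation on a grid.* Fix $0=t_0<t_1<\dots<t_d<1$. For $j\in Q_i$, put $\lambda_{ij}(t)=-\log\Pr(g(P_{ij})\ge t)$. Validity and (2.2) give
$$
\lambda_{ij}(t)\le-\log(1-x_t)\le h(t)/r. \tag{A.2}
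$$

For $e=1,\dots,d$, create a cell $(i,j,e)$ of length $\lambda_{ij}(t_e)-\lambda_{ij}(t_{e-1})$, and call $e$ its *index*. Give the cells independent unit-rate Poisson processes. Declare that $j\in J_i(t_e)$ if at least one of the cells $(i,j,1),\dots,(i,j,e)$ contains a point.

These cells are all empty with probability $\exp\{-\lambda_{ij}(t_e)\}=\Pr(g(P_{ij})\ge t_e)$. The events are nested in $e$ and independent across $(i,j)$. The construction therefore reproduces the joint law of all the sets $J_i(t_e)$.

*Step 3: the order of opening.* Run stages $e=d,d-1,\dots,1$. During stage $e$, call study $j$ *confirmed* for feature $i$ if either

- $j\in J_i(t_e)\setminus Q_i$, or
- $j\in Q_i$, and an opened cell $(i,j,e')$ with $e'\le e$ contains a point.

Every confirmed study belongs to $J_i(t_e)$. Stage $e$ has two parts.

(a) Open all unopened cells with index greater than $e$.

(b) Take the features in turn. While fewer than $u-1$ studies are confirmed for feature $i$ and it has an unopened cell, open one such cell.

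Make all unspecified choices in a fixed order. After stage 1, open any remaining cells. Each choice depends only on contents already seen, so Lemma A.1 applies. Extend the resulting process independently beyond $\Lambda$, and call it $N$.

*Step 4: the unopened cells.* Consider the end of stage $e$. The cells still unopened will occupy an initial interval $[0,\Lambda_e]$.

Suppose that feature $i$ has an unopened cell. Then at least $u-1$ of its studies are confirmed, so $F_i<t_e$. Its unopened cells have index at most $e$, and by (A.2) their total length is at most $h(t_e)$. Thus
$$
\Lambda_e\le C(t_e). \tag{A.3}
$$

We next show that at most $\max\{u-1,a_i(t_e)\}$ studies are confirmed for any feature $i$. If none of its cells with index at most $e$ has been opened, the number is $a_i(t_e)$. Otherwise, consider the most recent opening of such a cell. It occurred in part (b) of some stage $e'\ge e$. Immediately afterwards, at most $u-1$ studies were confirmed in the sense of stage $e'$. Every study confirmed now was also confirmed then, because $J_i(t_e)\subseteq J_i(t_{e'})$ and no further cell of $i$ with index at most $e$ has been opened. This proves the claim.

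By (A.1), a feature with $L_i(t_e)=1$ has an unconfirmed study in $J_i(t_e)$. It therefore has a point in an unopened cell. Different features have different cells, so (A.3) gives
$$
L(t_e)\le N(\Lambda_e)\le N(C(t_e))\qquad\text{for }e=1,\dots,d. \tag{A.4}
$$
The conditional law of $N$ does not depend on the $p$-values fixed in Step 1. We may thus remove that conditioning.

*Step 5: all thresholds.* For $k\le|\mathcal I|$, define
$$
Z_k=\inf\{C(t):t\in[0,1),\ L(t)\ge k\},\qquad\inf\emptyset=\infty.
$$
Let $Z_k^{(\nu)}$ be the same infimum over multiples of $2^{-\nu}$. The set $\{t:L(t)\ge k\}$ is empty or of the form $(s,1)$, and $C$ is nondecreasing. Hence $Z_k^{(\nu)}\downarrow Z_k$.

By (A.4), the vector $Z^{(\nu)}$ can be coupled with $\Gamma=(\Gamma_1,\dots,\Gamma_{|\mathcal I|})$ so that $\Gamma\le Z^{(\nu)}$ coordinatewise. These couplings are laws on the compact space $[0,\infty]^{2|\mathcal I|}$, and the order constraint is closed. A subsequential weak limit therefore couples $Z$ and $\Gamma$ with $\Gamma\le Z$.

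On the original space, use auxiliary randomness to draw $\Gamma$ from its conditional law given $Z$. Append independent exponential spacings to obtain a Poisson process $N$. If $L(t)=k\ge1$, then $\Gamma_k\le Z_k\le C(t)$, and so $N(C(t))\ge k$. ∎

## Appendix B. Results and proofs relating to Section 3

### B.1. Proof of Theorem 3.1

We first record that
$$
\bar V(\mathcal R(t))\le\bar v(t). \tag{B.1}
$$
If $\bar v(t)=R(t)$, use the threshold $0$ in the definition of $\bar V$. Otherwise, maximality of $\bar v(t)$ gives
$$
b\big(h(t)\bar M(t)\big)\le b\big(h(t)(W(t)+\bar v(t)+1)\big)\le\bar v(t).
$$

(i) With probability at least $1-\alpha$, the process in (2.6) satisfies $\Gamma_k>c_k$ for all $k$. Then $N(y)\le b(y)$ for all $y$, so
$$
V(t)\le b\big(h(t)M_0(t)\big)\quad\text{for all }t\in[0,1). \tag{B.2}
$$
Work on this event. Since $M_0(s)\le W(s)+V(s)$, the value $v=V(s)$ satisfies the constraint defining $\bar v(s)$. Thus $V(s)\le\bar v(s)$. For $s\ge t$, it follows that
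$$
M_0(t)\le M_0(s)\le W(s)+\bar v(s),
$$
and hence $M_0(t)\le\bar M(t)$. Finally, for all $A$ and $t$,
$$
|A\cap\mathcal H_0|\le|A\setminus\mathcal R(t)|+V(t)\le|A\setminus\mathcal R(t)|+b\big(h(t)\bar M(t)\big).
$$

(ii) For every feature, let the first $u-1$ studies be non-null with $p$-value zero. Let all other $p$-values be null, independent and uniform. Then all PC nulls are true, $F_i=0$, and the $h(S_i)$ are independent standard exponential variables. For each fixed $K$, the vector $(m\,h(S_{(k)}))_{k\le K}$ converges in law to $(\Gamma_k)_{k\le K}$.

Choose $K$ with $\Pr(\Gamma_k<c_k\text{ for some }k\le K)>\alpha$. For large $m$, with probability exceeding $\alpha$, some $k\le K$ has $m\,h(S_{(k)})<c_k$. For $t$ slightly above that $S_{(k)}$, we have $R(t)\ge k>b(mh(t))$. Hence $\bar v(t)<R(t)=V(t)$, and by (B.1) the bound fails for $A=\mathcal R(t)$. ∎

### B.2. Proofs of Corollaries 3.2 and 3.3

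Left-continuity gives $\hat t_kM(\hat t_k)\le k\alpha$. If $V(\hat t_k)\ge k$, then $M(\hat t_k)\ge k$, and so $\hat t_k\le\alpha$. Since $h(t)/t$ is increasing,
$$
h(\hat t_k)M_0(\hat t_k)\le k\,h(\alpha).
$$
By (2.6), $\Gamma_k\le k\,h(\alpha)$. Corollary 3.2 now follows from (3.1).

For Corollary 3.3, apply Theorem 2.1 with $\mathcal I=\{1,\dots,m\}$, and use the event on which $N\le b$. ∎

### B.3. Proof of Theorem 3.4

The counts are monotone and their limits are continuous, so both convergences are almost surely uniform on $[\delta,1]$. Since $\Pr(\Gamma_k\le c_k)\le\alpha<1$, the law of large numbers gives $\limsup c_k/k\le1$. Thus $b(y)\ge(1-o(1))y$ as $y\to\infty$.

On $[\delta,1)$, we have $h(t)\ge(1+\delta/2)t$, and $t\tilde M_0(t)$ is bounded away from zero. Uniformly on this interval,
$$
b\big(h(t)M_0(t)\big)\ge(1+\delta/2-o(1))\,mt\tilde M_0(t),\qquad V(t)\le(1+o(1))\,mt\tilde M_0(t).
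$$
So (B.2) eventually holds on $[\delta,1)$. The rest of the proof of Theorem 3.1(i) applies unchanged. ∎

## Appendix C. Results and proofs relating to Section 4

### C.1. Proof of Lemma 4.1

Choose a set $Q$ of $r$ studies with true nulls, and condition on the other $u-1$ $p$-values. Put $e=u-1-|J_i(t)\setminus Q|\ge0$. Then $F_i<t$ means that at least $e$ of the $p$-values in $Q$ lie below $x_t$. Similarly, $S_i<t$ means that at least $e+1$ do. If $e\ge r$, the latter event is impossible, so assume $e<r$.

Condition further on the indices and values of the $e$ smallest $p$-values in $Q$, breaking ties by index. We may assume that they all lie below $x_t$, since otherwise $F_i\notin D$. The remaining $r-e$ $p$-values are conditionally independent. Each has its original law conditioned on an upper interval, so it lies below $x_t$ with probability at most $x_t$. By (2.2), the conditional probability of $\{S_i<t\}$ is at most $1-(1-x_t)^r\le t$.

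The event $\{S_i<t\}$ is decreasing in the remaining $p$-values. Since $F_i<t$ is already assured, $\{F_i\in D\}$ equals $\{F_i\ge s\}$ or $\{F_i>s\}$, which is increasing. By the inequality of Harris (1960), an increasing and a decreasing event of independent variables are nonpositively correlated. This proves the result conditionally, and integration finishes the proof. ∎

### C.2. Technical lemma for proving Theorem 4.2

Let $(\tau,K)\in[0,1]\times\mathbb N$ be a measurable function of $(F_i)_{i\in\mathcal H_0}$. Call it *stable* if it is unchanged whenever one $F_i<\tau$ is raised to another value below $\tau$.

**Lemma C.1 (Decoupling).** *Suppose that the pairs $(F_i,S_i)$, $i\in\mathcal H_0$, are independent and satisfy the conclusion of Lemma 4.1. If $(\tau,K)$ is stable, then*
$$
\Pr(V(\tau)\ge K)\le\mathbb E\big[B(M_0(\tau),\tau,K)\big].
$$

*Proof.* Let $U_i$ be independent uniform variables, independent of the data. Put
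$$
Y_i=I\{S_i<\tau\},\qquad Y_i'=I\{F_i<\tau,\ U_i<\tau\}.
$$
In $V(\tau)=\sum_{i\in\mathcal H_0}Y_i$, replace the $Y_i$ by the $Y_i'$ one at a time. We show that no replacement decreases the probability that the sum is at least $K$.

Fix $i$ and condition on $(F_j,S_j,U_j)_{j\ne i}$. Then $(\tau,K)$ is a function of the value $f$ of $F_i$, and every other summand depends on $f$ only through $\tau$. Define
$$
D_{t,k}=\{f\in[0,t):\tau(f)=t,\ K(f)=k\}.
$$
By stability, $f\in D_{t,k}$ implies $[f,t)\subseteq D_{t,k}$. Each nonempty $D_{t,k}$ is therefore an interval $[s,t)$ or $(s,t)$ with $s<t$. These intervals are disjoint, so there are countably many.

If $F_i$ lies in none of them, then $F_i\ge\tau$ and $Y_i=Y_i'=0$. On $\{F_i\in D_{t,k}\}$, both $K$ and the other summands are constant, and
$$
\Pr(F_i\in D_{t,k},\ Y_i=1)\le t\Pr(F_i\in D_{t,k})=\Pr(F_i\in D_{t,k},\ Y_i'=1).
$$
Summing over the intervals proves the claim about one replacement. After all replacements, the sum is $\mathrm{Binomial}(M_0(\tau),\tau)$ conditionally on the filtering $p$-values. ∎

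### C.3. Proof of Theorem 4.2

The binomial tail in (4.1) is nondecreasing and left-continuous in $t$, and vanishes at zero. The feasible set is therefore $[0,\tau_\ell]$. Both $k_\ell$ and $\ell-k_\ell$ are nondecreasing in $\ell$, so $\tau_\ell$ is nondecreasing too. In particular, if $\hat R\ge1$, the rejection set is $\mathcal R(\tau_{\hat R})$.

For integers $T\ge0$, define
$$
\kappa(T)=\min\{v\in\mathbb N:v\ge\gamma(T+v)\},\qquad\ell(T)=T+\kappa(T).
$$
Both functions are nondecreasing, and minimality gives $k_{\ell(T)}=\kappa(T)$. A set with $T$ true discoveries has FDP at least $\gamma$ exactly when it has at least $\kappa(T)$ false discoveries.

Condition on all non-null $p$-values and on all $p$-values of replicated features. The pairs $(F_i,S_i)$, $i\in\mathcal H_0$, are then independent and satisfy Lemma 4.1. Let $s_1\le\dots\le s_{m_1}$ be the PC $p$-values of the replicated features, and put $s_{m_1+1}=\infty$. Define
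$$
T^*=\min\{T\ge0:s_{T+1}\ge\tau_{\ell(T)}\},\qquad\tau^*=\tau_{\ell(T^*)},\qquad K^*=\kappa(T^*).
$$

*Step 1: exceedance implies $V(\tau^*)\ge K^*$.* This reduction to a single step follows the idea of Lehmann and Romano (2005). Suppose that the procedure makes $T$ true discoveries and has FDP at least $\gamma$. Then $\hat R\ge\ell(T)$, so
$$
s_{T+1}\ge\tau_{\hat R}\ge\tau_{\ell(T)}.
$$
Hence $T^*\le T$ and $\ell(T^*)\le\hat R$. Step $\ell(T^*)$ was therefore passed, which gives $R(\tau^*)\ge T^*+K^*$. At most $T^*$ of these features are replicated, because $s_{T^*+1}\ge\tau^*$.

*Step 2: $(\tau^*,K^*)$ is stable.* Under our conditioning, this pair is a function of $(F_i)_{i\in\mathcal H_0}$. Raise one $F_i<\tau^*$ to another value below $\tau^*$. This cannot increase $M$, so no critical value decreases. It leaves $M(t)$ unchanged for $t\ge\tau^*$, so $\tau_{\ell(T^*)}$ is unchanged. The inequalities $s_{T+1}<\tau_{\ell(T)}$ for $T<T^*$ persist, as does $s_{T^*+1}\ge\tau^*$. Thus $T^*$ is unchanged.

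*Step 3: the binomial bound.* If $T^*\ge1$, then $s_{T^*}<\tau_{\ell(T^*-1)}\le\tau^*$. At least $T^*$ replicated features therefore pass the filter at $\tau^*$. In all cases,
$$
M_0(\tau^*)\le M(\tau^*)-T^*=M(\tau^*)-\ell(T^*)+k_{\ell(T^*)}.
$$
By (4.1), $B(M_0(\tau^*),\tau^*,K^*)\le\alpha$. Lemma C.1 and Step 1 now give $\mathrm{FDX}\le\alpha$.

For equality, use the configuration in the proof of Theorem 3.1(ii). There, every rejection is false and the $S_i$ are independent and uniform. Hence $\mathrm{FDX}=\Pr(S_{(1)}<\tau_1)=B(m,\tau_1,1)=\alpha$. ∎

## Appendix D. Results and proofs relating to Section 5

### D.1. Proof of Theorem 5.1

Put $t=\hat t_{k,\theta}$ and $v=\bar v(t)$. Left-continuity in (2.5), together with $R(\theta t)\le R(t)$, gives $tW(t)\le k\alpha$. If $v\ge1$, its definition implies
$$
c_v<h(t)(W(t)+v)\le\frac{h(t_0)}{t_0}k\alpha+h(t_0)v.
$$
For each $\eta\in(0,1-h(t_0))$, there is a constant $C_\eta\ge0$ such that $c_j\ge(1-\eta)j-C_\eta$ for all $j$. Therefore
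$$
v\le\frac{k\alpha\,h(t_0)/t_0+C_\eta}{1-\eta-h(t_0)}.
$$
Apply (B.1), let $k\to\infty$, and then let $\eta\downarrow0$. ∎

### D.2. Proof of Theorem 5.2

Suppose that some feature in $\mathcal R(t)$ is not rejected. Then $\sigma=\tau_{\hat R+1}<t$ and $\hat R=R(\sigma)$. Put $k=k_{\hat R+1}\ge\gamma(R(\sigma)+1)$.

The constraint in (4.1) fails immediately to the right of $\sigma$. Almost surely $M$ has only unit jumps, so
$$
B(W(\sigma)+k,\ \sigma,\ k)\ge\alpha. \tag{D.1}
$$
In particular, $\sigma>0$. The ratio of this binomial mean to $k$ is
$$
\zeta=\frac{\sigma(W(\sigma)+k)}{k}\le\sigma+\frac{\sigma W(\sigma)}{\gamma(R(\sigma)+1)}.
$$
Fix $\delta\in(0,t)$, and consider two cases.

*Case $\sigma\le\delta$.* We have
$$
\sup_{s>0}\frac{M(s)}{m\tilde F(s)}=O_p(1),\qquad\sup_{s>0}\frac{m\tilde S(s)}{R(s)+1}=O_p(1).
$$
The first supremum exceeds $a\ge1$ with probability at most $1/a$ (Daniels, 1945). By the exponential representation of uniform order statistics, the second is stochastically bounded by $(m/\Gamma_{m+1})\sup_j\Gamma_j/j$. Since $s\tilde F(s)/\tilde S(s)=s+(1-s)q(s)$,
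$$
\zeta\le\delta+O_p(1)\sup_{0<s\le\delta}\{s+q(s)\},
$$
where the $O_p(1)$ term does not depend on $\delta$. Markov's inequality and (D.1) require $\zeta\ge\alpha$. The limiting upper probability of this case therefore tends to zero as $\delta\downarrow0$.

*Case $\delta<\sigma<t$.* The Glivenko–Cantelli theorem gives
$$
\zeta\le\sigma+(1-\sigma)q(\sigma)/\gamma+o_p(1)\le1-\eta+o_p(1)
$$
for some constant $\eta>0$. Also $k\ge\gamma R(\delta)\to\infty$ in probability. When $\zeta<1$, Chebyshev's inequality bounds the left side of (D.1) by $1/\{k(1-\zeta)^2\}$. The probability of this case thus tends to zero for each $\delta$. ∎

### D.3. Proof of Theorem 5.3

(i) Choose $a\in(\beta/u,\rho)$ and put $t=m^{-a}$. By (2.2), $\Phi^{-1}(1-x_t)\le\sqrt{2a\log m}+o(1)$. Each replicated feature therefore lies in $\mathcal R(t)$ with probability tending to one, and $R(t)\ge(1-o_p(1))m^{1-\beta}$.

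A feature with $\xi_i=0$ passes the filter with probability at most $2^nt^{u-1}$. Hence
$$
\mathbb E[h(t)M(t)]=O\big(m^{1-\beta-a}+m^{1-ua}\big)=o(m^{1-\beta}).
$$
For the Simes boundary, $\bar V(\mathcal R(t))\le h(t)M(t)/\alpha$. The set $A=\mathcal R(t)$ therefore witnesses success with probability tending to one.

For (ii) and (iii), suppose that only $d$ of the $u$ informative studies are observed, where $d\rho<\beta$. Let $w_i$ be the posterior probability that $\xi_i=1$. Given $\xi_i=1$, the log likelihood ratio is $d\rho\log m+O_p(\sqrt{\log m})$. The prior odds are of order $m^{-\beta}$, so $w_i\to0$ in conditional probability.

For any data-dependent set $A$ with $|A|\ge m^{1-\beta}/2$, and any $\eta>0$,
$$
\begin{aligned}
\mathbb E\Big[\frac1{|A|}\sum_{i\in A}\xi_i\Big]=\mathbb E\Big[\frac1{|A|}\sum_{i\in A}w_i\Big]&\le\eta+2m^{\beta-1}\sum_{i=1}^m\mathbb E\big[w_iI\{w_i>\eta\}\big]\\
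&=\eta+2\Pr(w_1>\eta\mid\xi_1=1).
\end{aligned}
$$
Thus $\mathrm{FDP}(A)\to1$ in probability. Take $A$ to be the first set, in a fixed ordering, that witnesses success, or the full set if there is none. Success and coverage together imply $\mathrm{FDP}(A)\le\gamma$. The probability of success is therefore at most $\alpha+o(1)$.

(ii) Apply this argument with $d=u$.

(iii) Replace the $p$-values of the first $u-1$ studies by zero, and regard their null hypotheses as false for every feature. Given $(\xi_i)$, this is a configuration of independent $p$-values with valid nulls and the same set $\mathcal H_0$. A monotone bound that succeeds on the original data also succeeds on the modified data. Only study $u$ remains informative, so the argument applies with $d=1$. ∎
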